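# The Price of Causality for Gaussian Stationary Sources Beyond the Space-Filling Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar Gaussian stationary source with a spectral density and finite differential entropy rate, under mean squared error $D$. Derpich and Østergaard showed that the least rate $R_c^{op}(D)$ of a causal code lies between the information-theoretic causal rate-distortion function $R_c^{it}(D)$ and $R_c^{it}(D)+\Gamma$, where $\Gamma\approx0.254$ bit. We prove that the upper end is correct up to a quadratic error:
$$R_c^{op}(D)\ge R_c^{it}(D)+\Gamma-K(d+\delta)^2 .$$
Here $d$ is the ratio of $D$ to the innovation variance, $\delta$ is the excess of $R_c^{it}(D)$ over the Shannon lower bound, and $K$ is an absolute constant. The bound holds for every $D>0$ and is informative when $d+\delta$ is small. If the prediction-error filter is absolutely summable, we also find $R_c^{op}(D)$ explicitly through order $D^2$. For these sources, $R_c^{op}(D)=R_c^{it}(D)+\Gamma-d^2/50+O(D^{5/2})$ nats as $D\to0$. A companded quantizer in a noise-shaping loop attains this expansion.

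## I. Introduction

A source code is causal if each reproduction sample depends only on the present and past of the source. The least rate $R_c^{op}(D)$ of such a code is in general larger than Shannon's rate-distortion function (RDF) $R(D)$. The difference is the price of causality.

For Gaussian sources this price is understood in two cases. Neuhoff and Gilbert [1] proved that time-shared scalar quantizers are optimal for memoryless sources. Linder and Zamir [2] proved that, with memory, the price tends as $D\to0$ to the space-filling loss
$$\Gamma=\tfrac12\ln(\pi e/6)\ \text{nats}\approx0.254\ \text{bit}.$$
Neither result shows how the price depends on the memory of the source.

The information-theoretic causal RDF $R_c^{it}(D)$ of Gorbunov and Pinsker [4] does reflect the memory. Derpich and Østergaard [3] proved that
$$R_c^{it}(D)\le R_c^{op}(D)\le R_c^{it}(D)+\Gamma . \tag{1}$$
They read the upper bound as the sum of two losses: $\Gamma$ for scalar quantization, and $R_c^{it}(D)-R(D)$ for causal filtering. Whether every causal code must pay both was left open. Since the second loss vanishes as $D\to0$, the theorem of [2] does not decide this.

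Later work computes $R_c^{it}$ by semidefinite programming [5], studies its stationary realizations [9], and gives upper bounds like (1) for vector, non-Gaussian and nonlinear models [6]–[8]. The converse used there is $R_c^{it}$ or a bound below it. Under a maximum-error criterion, Cont and Heidari [10] bound the price of causality from above in terms of Fisher information.

In this paper we show that the two losses do add. Theorem 1 bounds the slack in the upper bound of (1) by the square of a quantity that tends to zero with $D$. It covers nonlinear and time-varying codes with unlimited memory, and the spectrum may have zeros. Theorem 2 computes the slack to leading order when the prediction-error filter is absolutely summable. It gives the next two terms of the Linder–Zamir asymptotics and shows that the exponent in Theorem 1 is best possible.

The proofs split the rate of a code into two parts. The first is the entropy of the present reproduction given the past of the source, which is the part kept by the converses of [1], [2]. The second is the information that later reproductions reveal about the present quantization error. We show that the first part forces the error to be nearly uniform, and that the distortion constraint then forces a definite amount of the second.

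Section II gives definitions. Sections III and IV state the results, Section V gives examples, and Section VI concludes. The proofs are in Sections VII to X and the Appendix.

### Notation

Rates are in nats. We write $x^N=(x_1,\dots,x_N)$, and $\int f$ for $\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{j\omega})\,d\omega$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The letter $K$ denotes a positive absolute constant that may change from line to line. The constants in $O(\cdot)$ are also absolute, except in statements about a fixed source as $D\to0$.

## II. Preliminaries

The source $\{x_t\}_{t\in\mathbb Z}$ is zero-mean, Gaussian and stationary, with a spectral density $S$ such that $\int\ln S>-\infty$. Its innovation variance is $\sigma^2=\exp\int\ln S$. Its Wold representation is
$$x=\sigma\,C^{-1}w,\qquad C(z)=\sum_{k\ge0}c_kz^{-k},\qquad c_0=1 .$$
Here $C^{-1}$ is outer, and the $w_t$ are i.i.d. standard normal and generate the same past as $x$. We call $C$ the prediction-error filter.

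The distortion of a reproduction $\{y_t\}_{t\ge1}$ is $\limsup_N\frac1N\sum_{t\le N}E(x_t-y_t)^2$.

**Definition 1.** A *causal code* is a sequence $y_t=f_t(x_{-\infty}^t)$, where each $f_t$ is measurable with countable range. Its rate is $\limsup_N\frac1NH(y^N)$. The function $R_c^{op}(D)$ is the infimum of the rates of causal codes with distortion at most $D$.

Our lower bounds also hold if $f_t$ depends on shared randomness $V$ independent of the source, with the rate measured by $H(y^N|V)$. Our upper bounds use deterministic block codes that see only $x_1,\dots,x_t$, and lossless coding of long blocks attains their entropy. The results therefore also hold when the rate counts transmitted bits, as in [1], [3].

**Definition 2** ([3]). $R_c^{it}(D)$ is the infimum of $\limsup_N\frac1NI(x^N;y^N)$ over all reproductions with distortion at most $D$ such that $x_{t+1}^\infty\leftrightarrow x_{-\infty}^t\leftrightarrow y^t$ is a Markov chain for every $t$.

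Put
$$d=\frac D{\sigma^2},\qquad \delta=R_c^{it}(D)-\tfrac12\ln\frac1d .$$
The Shannon lower bound and the additive white Gaussian noise channel give
$$0\le\delta\le\tfrac12\int\ln(1+D/S). \tag{2}$$
In particular, $\delta\to0$ as $D\to0$.

## III. A Lower Bound to $R_c^{op}$ from $R_c^{it}$

We begin with a stationary description of $R_c^{it}$. A *causal pair* is a zero-mean, jointly stationary Gaussian pair $(x,y)$ in which $y_0$ is uncorrelated with $w_k$ for all $k\ge1$. Let $P(y)$ be the mean squared error of the best linear estimate of $x_0$ from $\{x_j:j<0\}$ and the whole process $y$.

Every causal pair has the form $y=Gw+n$, where $G$ is causal with square-summable coefficients and $n$ is independent of $w$. Let $S_n$ be the density of the absolutely continuous part of the spectrum of $n$.

**Lemma 1.** *$R_c^{it}(D)$ is the infimum, over causal pairs with $E(x_0-y_0)^2\le D$, of*
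$$\tfrac12\ln\frac{\sigma^2}{P(y)}=\tfrac12\int\ln\Big(1+\frac{|G|^2}{S_n}\Big),\qquad\text{where }0/0=0. \tag{3}$$

Related stationarity results appear in [9]. Section VII gives a short proof of the form needed here.

The next lemma sharpens, for a Gaussian input, the high-resolution converse for scalar quantizers [11], [12]. It also shows that the error of a nearly optimal quantizer behaves like a uniform variable.

**Lemma 2.** *Let $w$ be standard normal and independent of a $\sigma$-field $\mathcal F$. Let $Y$ be $\mathcal F\vee\sigma(w)$-measurable and discrete given $\mathcal F$, with $H(Y|\mathcal F)<\infty$. Put*
$$\mathcal G=\mathcal F\vee\sigma(Y),\qquad u=w-E[w|\mathcal G],\qquad s=Eu^2,$$
*and suppose that $s\le1/2$.*

*(a) For an absolute constant $K_0$,*
$$H(Y|\mathcal F)=\tfrac12\ln\frac1s+\Gamma-\frac{s^2}{50}-K_0s^3+\mathcal E\qquad\text{with }\mathcal E\ge0 .$$

*(b) Put $\eta=\sqrt{\mathcal E+s^2}$. There are an $\mathcal F\vee\sigma(w)$-measurable variable $\tilde u$ and a $\mathcal G$-measurable variable $\Omega\ge1$ such that*
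$$|\tilde u|\le42,\qquad\|\tilde u\|\le1,\qquad E[\tilde u|\mathcal G]=0,\qquad \ln E[e^{\zeta\tilde u}|\mathcal G]\le\tfrac12\Omega\zeta^2\quad(\zeta\in\mathbb R).$$
*With $M_i=E[\tilde u^i|\mathcal G]$, they satisfy*
$$\|\tilde u-u/\sqrt s\|+\|M_2-1\|+\|\Omega-1\|\le K\eta,\qquad\|M_3\|\le K(\eta+\sqrt s).$$

The proof is in Section VIII. The two lemmas lead to our first main result.

**Theorem 1.** *There is an absolute constant $K$ such that, for every source as in Section II and every $D>0$,*
$$R_c^{it}(D)+\Gamma-K(d+\delta)^2\ \le\ R_c^{op}(D)\ \le\ R_c^{it}(D)+\Gamma .$$

The upper bound is that of [3]. Both bounds are proved in Section IX.

Equivalently,
$$R_c^{op}(D)=\tfrac12\ln(1/d)+\Gamma+\delta+O\big((d+\delta)^2\big).$$
Thus every causal code pays $\delta$ on top of the space-filling loss, up to a quadratic error. By (2), this error is $O(D^2)$ whenever $1/S$ is integrable.

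## IV. $R_c^{op}(D)$ to Second Order

Suppose now that $\|c\|_1=\sum_k|c_k|<\infty$. This includes every stationary ARMA source whose spectrum has no zeros. Define
$$\nu=\sum_{k\ge1}c_k^2=\sigma^2\!\int\frac1S-1,\qquad \kappa_j=\sum_{k\ge0}c_kc_{k+j},\qquad\beta=\sum_{j\ge1}\kappa_j(\kappa_j-c_j).$$

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, if $\varepsilon:=d\,\|c\|_1^2\le\varepsilon_0$, then*
$$R_c^{op}(D)=\tfrac12\ln\Big(\nu+\frac1d\Big)+\Gamma-\Big(\beta+\frac1{50}\Big)d^2+O(\varepsilon^{5/2}), \tag{4}$$
$$R_c^{it}(D)=\tfrac12\ln\Big(\nu+\frac1d\Big)-\beta d^2+O(\varepsilon^3). \tag{5}$$

The proof is in Section X. The operational statement (4) is the main one, and (5) is included for comparison.

In this range $D\le\inf S$, so $R(D)=\frac12\ln(1/d)$. The price of causality is therefore
$$R_c^{op}(D)-R(D)=\Gamma+\frac\nu2\,d-\Big(\frac{\nu^2}4+\beta+\frac1{50}\Big)d^2+O(\varepsilon^{5/2}).$$
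The slack in the upper bound of (1) is $d^2/50+O(\varepsilon^{5/2})$. Its leading coefficient is the same for all these sources.

The code that attains (4) has linear pre-, post- and feedback filters, as in [3], but its quantizer is not uniform. At $\xi$ standard deviations from the center, the cell width is approximately proportional to $1+\frac d{10}(\xi^2-1)$.

## V. Examples

Take $\sigma=1$ and let $D\to0$.

*First-order Gauss–Markov source.* For $x_t=ax_{t-1}+w_t$ we have $\nu=a^2$ and $\beta=0$. Uniformly in $|a|<1$,
$$R_c^{op}(D)=\tfrac12\ln\Big(a^2+\frac1D\Big)+\Gamma-\frac{D^2}{50}+O(D^{5/2}).$$
For $a=0$ this is, by [1], the performance of optimal time-shared entropy-coded scalar quantization. We know of no earlier derivation of the coefficient $1/50$ even in that case.

*The second-order source of [3].* Poles at $0.9$ and $0.1$ give $C=1-z^{-1}+0.09z^{-2}$. Then $\nu=1.0081$ and $\beta=0.0981$, so
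$$R_c^{op}(D)=\tfrac12\ln(1.0081+1/D)+\Gamma-0.1181\,D^2+O(D^{5/2}).$$

*A spectral zero.* Theorem 2 does not apply to $x_t=w_t-w_{t-1}$. Reverse water-filling and (2) show that $\delta$ is of order $\sqrt D$. Theorem 1 then gives $R_c^{op}(D)=R_c^{it}(D)+\Gamma+O(D)$, so the whole term of order $\sqrt D$ must be paid.

## VI. Conclusions

For Gaussian stationary sources with a spectral density and finite differential entropy rate, the space-filling and causal filtering losses add, up to an error quadratic in $d+\delta$. When the prediction-error filter is absolutely summable, we have found the leading term of this error and a code that attains it.

We have not evaluated the absolute constants, and the results do not determine $R_c^{op}(D)$ at low rates. The lower bounds apply to zero-delay prefix codes, but they do not account for the extra cost of coding one symbol at a time.

In all the proofs we scale the source so that $\sigma=1$ and $d=D$.

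## VII. Proof of Lemma 1

We first describe an averaging device that is used again in Section IX. Suppose that for each $N$ we have finitely many random sequences $a,b,\dots$, indexed by $1,\dots,N$, whose time-averaged second moments are bounded in $N$. Extend them by zero. Along a subsequence of $N$, all the limits
$$\langle a_j,b_k\rangle=\lim\frac1N\sum_{t\in\mathbb Z}E[a_{t+j}b_{t+k}] \tag{6}$$
exist. They are shift invariant and positive semidefinite. Hence they are the covariances of a zero-mean stationary Gaussian vector process, which we call the *limit process* and denote by the same letters. The limit process of $(x,w)$ has the original law.

Take any reproduction allowed in Definition 2. Then $y_t$ is independent of $w_{t+k}$ for $k\ge1$. So the limit process is a causal pair with mean squared error at most $D$.

Let $Z_0$ be a finite linear combination of the $x_j$, $j<0$, and the $y_j$. Let $Z_t$ be its shift, formed from the sequences extended by zero. Then
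$$h(x^N|y^N)\le\frac N2\ln\Big(\frac{2\pi e}N\sum_{t\le N}E(x_t-Z_t)^2\Big),\qquad h(x^N)\ge\frac N2\ln2\pi e .$$
The information rate is therefore at least $-\ln\|x_0-Z_0\|$, with the norm taken in the limit process. Optimizing over $Z_0$ gives the lower bound $\frac12\ln(1/P(y))$.

Conversely, a causal pair satisfies the Markov chains of Definition 2. It also satisfies $h(x_t|x^{t-1},y^N)\ge\frac12\ln(2\pi eP(y))$. Since $h(x^N)/N\to\frac12\ln2\pi e$, its information rate is at most $\frac12\ln(1/P(y))$.

Finally, $P(y)$ is the one-step prediction error of the residual of $x$ after projection on the span of $y$. This residual has spectral density $S/(1+|G|^2/S_n)$. The Kolmogorov–Szegő formula gives (3). ∎

## VIII. Proof of Lemma 2

Put $X=w/\sqrt s$. Given $\mathcal F$, the value of $Y$ selects a cell $\mathcal A$ of values of $X$. Let $p>0$ be its probability, and let $\mu$ and $v$ be the conditional mean and variance of $X$ on it. These quantities are $\mathcal G$-measurable, and $Ev=1$.

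Put $b=s\mu$ and $\vartheta=b^2+s$. The law of total variance and Jensen's inequality give
$$Eb^2=s-s^2,\qquad Eb^4\le3s^2,\qquad E\vartheta^3\le Ks^3. \tag{7}$$

### A. Replacing a cell by an interval

Interval cells are known to suffice in entropy-constrained scalar quantization [13]. We need a quantitative comparison for a single cell.

Slide an interval of probability $p$ from the left half-line to the right half-line. Its conditional mean moves continuously between the smallest and largest means possible for a set of probability $p$. So some interval $\mathcal A^*$ has probability $p$ and mean $\mu$. If it is unbounded, then $\mathcal A=\mathcal A^*$ up to a null set. Let $v^*$ and $h^*$ be the conditional variance and differential entropy of $X$ on $\mathcal A^*$.

For convex $\phi$ we have $E[\phi(X)|\mathcal A]\ge E[\phi(X)|\mathcal A^*]$. Indeed, after subtracting its chord over $\mathcal A^*$, the function $\phi$ is nonpositive on $\mathcal A^*$ and nonnegative elsewhere. Hence $v\ge v^*$. Applying the same inequality to $\frac12\sup|\phi''|\,X^2\pm\phi(X)$ gives, for any $\phi$ with bounded second derivative,
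$$\big|E[\phi(X)|\mathcal A]-E[\phi(X)|\mathcal A^*]\big|\le\tfrac12\sup|\phi''|\,(v-v^*). \tag{8}$$

Define $\mathcal D=\frac12(v^*-1)+\frac12\ln12-h^*$. We have
$$-\ln p=\tfrac12\ln\frac{2\pi}s+\frac s2(\mu^2+v^*)-h^* .$$
Taking expectations, and using $Ev=1$ and $sE(\mu^2+v)=1$, we get
$$H(Y|\mathcal F)=\tfrac12\ln\frac1s+\Gamma+\frac{1-s}2E(v-v^*)+E\mathcal D. \tag{9}$$
The bound $h^*\le\frac12\ln(2\pi ev^*)$ gives, for every cell,
$$\mathcal D\ge\tfrac12(v^*-1-\ln v^*)-\Gamma\ge v^*/4-1. \tag{10}$$

### B. Expansion on a regular cell

Call a cell *regular* if $v^*\le8$ and $\vartheta\le\vartheta_0$, where $\vartheta_0$ is a small absolute constant.

For a regular cell, $\mathcal A^*-\mu\subset[-20,20]$. To see this, note that the density of $\xi=X-\mu$ on this interval is proportional to $e^{-b\xi-s\xi^2/2}$. That function varies by less than a factor $2$ on $[-20,20]$. By Chebyshev's inequality, $[-4,4]$ has conditional probability at least $1/2$. If the interval contained $[12,20]$ or $[-20,-12]$, that set would have conditional probability at least $1/4$, forcing $v^*\ge36$.

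Let $r=|\mathcal A^*|^2/12$, so that $r<134$. Let $b_1$ be $s$ times the midpoint of $\mathcal A^*$. For $U$ uniform with mean zero and variance one, put
$$\psi(\alpha,\varsigma)=\ln Ee^{-\alpha U-\varsigma U^2/2}.$$
This function is analytic near the origin and even in $\alpha$. It satisfies $\psi(\alpha,0)=\ln\frac{\sinh\sqrt3\alpha}{\sqrt3\alpha}$ and $\psi_\varsigma=-\frac12(\psi_{\alpha\alpha}+\psi_\alpha^2)$. These relations give
$$\psi=\frac{\alpha^2}2-\frac{\alpha^4}{20}+\frac{\alpha^6}{105}+\varsigma\Big(-\frac12-\frac{\alpha^2}5+\frac{2\alpha^4}{35}\Big)+\varsigma^2\Big(\frac1{10}+\frac{\alpha^2}{35}\Big)+\cdots .$$
The omitted terms are a multiple of $\varsigma^3$ and terms of degree at least four in $(\alpha^2,\varsigma)$.

At $(\alpha,\varsigma)=(\sqrt r\,b_1,\,rs)$ we have $v^*=r\psi_{\alpha\alpha}$ and $\ln|\mathcal A^*|-h^*=\alpha\psi_\alpha+\varsigma\psi_\varsigma-\psi$. Therefore
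$$v^*=r-r^2\Big(\frac{3b_1^2}5+\frac{2s}5\Big)+r^3\Big(\frac{2b_1^4}7+\frac{24b_1^2s}{35}+\frac{2s^2}{35}\Big)+O(\vartheta^3),$$
$$\ln|\mathcal A^*|-h^*=\frac{rb_1^2}2+r^2\Big(-\frac{3b_1^4}{20}-\frac{2b_1^2s}5+\frac{s^2}{10}\Big)+O(\vartheta^3).$$
Also $b=b_1-s\sqrt r\,\psi_\alpha$, so $b_1^2=b^2(1+2rs)+O(\vartheta^3)$.

Put
$$\ell=\frac{b^2}{10}+\frac{2s}5,\qquad Q=\frac{b^2-s}5-\frac{b^4}{140}+\frac{12b^2s}{35}+\frac{9s^2}{70}.$$
Substituting into $\mathcal D$ and expanding the powers of $r$ about $1$ yields
$$\mathcal D=\Big[\tfrac12(r-1-\ln r)-\ell(r-1)\Big]+Q+O\big(\vartheta(r-1)^2+\vartheta^3\big).$$

The bracket is uniformly strongly convex on $0<r\le134$. It is minimized at $r=1/(1-2\ell)$, where it equals $\ell+\frac12\ln(1-2\ell)=-\ell^2+O(\vartheta^3)$. Set $\Theta=(r-1-2\ell)^2$. For small $\vartheta_0$, strong convexity absorbs the error term, and
$$\mathcal D\ge Q-\ell^2+\Theta/K-K\vartheta^3. \tag{11}$$

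On irregular cells, set $\Theta=1+v^*$. Then (11) follows from (10). If $\vartheta>\vartheta_0$, the term $K\vartheta^3$ absorbs $Q-\ell^2$ and the constants. If $\vartheta\le\vartheta_0$ and $v^*>8$, then $\mathcal D\ge v^*/8$ while $|Q-\ell^2|\le1/2$.

### C. Part (a)

The coefficient of $b^4$ in $Q-\ell^2$ is negative. So (7) gives
$$E(Q-\ell^2)\ge s^2\Big(-\frac15-\frac3{140}+\frac{12}{35}+\frac9{70}-\frac{27}{100}\Big)-Ks^3=-\frac{s^2}{50}-Ks^3 .$$
With (9) and (11), this proves (a) in the stronger form
$$E\Theta+E(v-v^*)\le K\mathcal E. \tag{12}$$

### D. Part (b)

Fix a smooth, odd, nondecreasing, $1$-Lipschitz function $\tau$ with $|\tau|\le21$. Let it equal the identity on $[-20,20]$ and be constant on $[22,\infty)$. With $\xi=X-\mu=u/\sqrt s$, set
$$\tilde u=\tau(\xi)-E[\tau(\xi)|\mathcal G].$$
Then $|\tilde u|\le42$, $\|\tilde u\|\le1$, $E[\tilde u|\mathcal G]=0$, and $\|\tilde u-\xi\|\le\|\xi-\tau(\xi)\|$.

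On a regular cell, (8) bounds the conditional mean of $(\xi-\tau(\xi))^2$ by $K(v-v^*)$. On an irregular cell, this mean is at most $v\le\Theta+v-v^*$. By (12), $\|\tilde u-\xi\|\le K\eta$.

Put $\Xi=\min(1,v-v^*)+\sqrt\Theta+\vartheta$. By (7) and (12), $\|\Xi\|\le K\eta$. On the interval $\mathcal A^*$ of a regular cell, the first three moments of $\xi$ are $0$, $r+O(\vartheta)$ and $O(\sqrt\vartheta)$. Applying (8) to the powers of $\tau$ gives
$$|M_2-1|\le K\Xi,\qquad |M_3|\le K(\Xi+\sqrt\vartheta).$$
These bounds are trivial on irregular cells, where $\Xi\ge1$.

It remains to prove the exponential bound with $\Omega=1+K\Xi$. On irregular cells it is Hoeffding's lemma. For $|\zeta|\ge84$ it follows from $|\tilde u|\le42$.

For a regular cell and $|\zeta|\le84$, the second derivative of $\ln E[e^{\zeta\tilde u}|\mathcal G]$ is the variance of $\tau(\xi)$ under the law tilted by $e^{\zeta\tau(\xi)}$. Apply (8) to $\tau^ie^{\zeta\tau}$ for $i=0,1,2$. It shows that this variance is within $K\Xi$ of the corresponding variance on $\mathcal A^*$.

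The tilted density on $\mathcal A^*$ is within a factor $e^{Ks}$ of a truncated exponential density. The latter has variance at most $r$, because $(\ln(\sinh\alpha/\alpha))''\le1/3$. The second derivative is thus at most $re^{Ks}+K\Xi\le1+K\Xi$. Integrating twice completes the proof. ∎

## IX. Proof of Theorem 1

### A. Splitting the rate

This subsection also serves for Theorem 2. Fix a causal code, possibly with shared randomness $V$, with finite rate $\mathsf R$ and distortion at most $D\le1/4$. Define
$$\mathcal F_t=\sigma(V,x_{-\infty}^t),\qquad\mathcal G_t=\mathcal F_{t-1}\vee\sigma(y_t),$$
$$e_t=x_t-y_t,\qquad u_t=x_t-E[x_t|\mathcal G_t]=w_t-E[w_t|\mathcal G_t],\qquad m_t=e_t-u_t .$$
The variable $m_t$ is $\mathcal G_t$-measurable. Since $H(y^N|\mathcal F_N)=0$, the chain rule gives
$$H(y^N|V)\ge H(y^N|\mathcal F_0)=\sum_{t\le N}H(y_t|\mathcal F_{t-1})+\sum_{t\le N}I(x_t;y^N|\mathcal G_t). \tag{13}$$

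Apply Lemma 2 to $(w_t,y_t)$, with $t$ uniform on $\{1,\dots,N\}$ and with $\mathcal F$ generated by $t$, $V$ and the source before time $t$. This gives numbers $s,\mathcal E,\eta$ and variables $\tilde u_t,\Omega_t$, all depending on $N$. Put $\bar u_t=\tilde u_t/\Omega_t$.

Pass to a subsequence along which these numbers converge, and along which the second sum in (13), divided by $N$, has a limit $\mathsf I$. We also require the moments (6) of all these sequences to converge. The limit of $s$ is positive because $\mathsf R<\infty$.

From now on, norms include the average over time and the limit in $N$. We have
$$\mathsf R\ge\tfrac12\ln\frac1s+\Gamma-\frac{s^2}{50}-K_0s^3+\mathcal E+\mathsf I,\qquad s+\|m\|^2=\|e\|^2\le D. \tag{14}$$

If $a$ is one of $u,\tilde u,\bar u$, then $a_t$ is $\mathcal F_t$-measurable and $E[a_t|\mathcal G_t]=0$. So for any two such sequences $a,a'$ and any $j\ne k$,
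$$E[a_ja'_k]=E[a_jw_k]=E[a_jm_j]=0,\qquad E[a_jw_j]=E[a_ju_j]. \tag{15}$$

Let $Z_t$ be square integrable and measurable with respect to $\mathcal G_t\vee\sigma(y^N)$, and let $\lambda\ge0$. The Donsker–Varadhan inequality, applied conditionally on this $\sigma$-field, gives
$$I(x_t;y^N|\mathcal G_t)\ge E\big[\tilde u_tZ_t-\tfrac\lambda2\tilde u_t^2\big]-E\Lambda_t(Z_t), \tag{16}$$
where $\Lambda_t(\zeta)=\ln E[e^{\zeta\tilde u_t-\lambda\tilde u_t^2/2}|\mathcal G_t]$.

### B. The lower bound

Since $\mathsf R\ge R_c^{it}(D)$, we may assume, after enlarging $K$, that $D+\delta\le1/4$. Put
$$D'=e^{-2R_c^{it}(D)}=De^{-2\delta}.$$
If $s\le D'$, the claim follows from (14). Assume therefore that $s>D'$. Then
$$\|m\|^2\le D-D'\le K\delta s .$$

Work in the limit process. Let $\mathcal M$ be the closed span of $\{x_j:j<0\}$ and all the $y_j$. Use (16) with $\lambda=0$ and with $Z_t/(\sqrt s\,\Omega_t)$ in place of $Z_t$. The exponential bound in Lemma 2 and $\Omega_t\ge1$ give
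$$\mathsf I\ge\frac{\langle\bar u_0,Z\rangle}{\sqrt s}-\frac{\|Z\|^2}{2s}\qquad\text{for all }Z\in\mathcal M-m_0. \tag{17}$$
This holds first for finite linear combinations, and then for all such $Z$ by continuity.

*Choice of $Z$.* The limit $(x,y)$ is a causal pair, and $y_0\in\mathcal M$. By Lemma 1,
$$\operatorname{dist}(e_0,\mathcal M)^2=P(y)\le D'<\|e_0\|^2 .$$
Multiply the projection of $e_0$ on $\mathcal M$ by a suitable factor in $[0,1]$. This gives $Z'\in\mathcal M$ with
$$\|e_0-Z'\|^2=D',\qquad\|Z'\|^2\le\|e_0\|^2-D'\le K\delta s .$$
Take $Z=Z'-m_0$. Then $\|u_0-Z\|^2=D'$, so
$$2\langle u_0,Z\rangle-\|Z\|^2=s-D',\qquad0\le\langle u_0,Z\rangle\le K\delta s. \tag{18}$$

*Passing from $u$ to $\bar u$.* Write
$$\bar u=(1+\alpha)\,u/\sqrt s+f,\qquad f_0\perp u_0 .$$
Lemma 2 gives $|\alpha|+\|f\|\le K\eta$. By (15), the process $f$ is white and orthogonal to the whole of $u$ and $w$, and $f_0\perp m_0$. We show that $f_0$ is nearly orthogonal to $\mathcal M$.

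Let $u^\circ=u-sw$ and $e^\circ$ be the parts of $u$ and $e$ orthogonal to the span of $w$. The process $u^\circ$ is white with variance $s(1-s)$. Let $\Pi$ be the projection on the closed span of $e^\circ$.

Let $a,a'$ be mutually orthogonal white processes of unit variance, jointly stationary with $e^\circ$. Their cross-spectral densities $F_a,F_{a'}$ with $e^\circ$ satisfy $|F_a|^2+|F_{a'}|^2\le S^\circ$. Here $S^\circ$ is the density of the absolutely continuous part of the spectrum of $e^\circ$. Hence
$$\|\Pi a_0\|^2+\|\Pi a'_0\|^2=\int\frac{|F_a|^2+|F_{a'}|^2}{S^\circ}\le1 .$$

Apply this to $f$ and $u^\circ$, each normalized. Since $\|u_0^\circ-\Pi u_0^\circ\|\le\|u_0^\circ-e_0^\circ\|\le\|m\|$, we obtain
$$\|\Pi f_0\|^2\le\|f\|^2\,\frac{\|m\|^2}{s(1-s)}\le K\eta^2\delta .$$
The vector $Z'$ lies in the closed span of $w$ and $e^\circ$. Therefore
$$|\langle f_0,Z\rangle|=|\langle\Pi f_0,Z'\rangle|\le K\eta\delta\sqrt s .$$

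Together with (17) and (18), this gives
$$\mathsf I\ge\tfrac12\Big(1-\frac{D'}s\Big)-K\eta\delta\ge\tfrac12\ln\frac s{D'}-\delta^2-K\eta\delta ,$$
where we used $0<\ln(s/D')\le2\delta$. Insert this into (14), and use $K\eta\delta\le\mathcal E+s^2+K^2\delta^2$. The result is
$$\mathsf R\ge\tfrac12\ln\frac1{D'}+\Gamma-K(D+\delta)^2 ,$$
which is the lower bound.

### C. The upper bound

We recall the argument of [3] in the present setting. Take a causal pair $y=Gw+n$ with mean squared error at most $D$, and add a small constant $\alpha>0$ to $S_n$. This does not increase (3).

Since $C^{-1}$ is outer, $G$ is an $L^2$ limit of functions $WC^{-1}$ with $W$ a causal polynomial. The Fejér means of $S_n+\alpha$ converge to it in $L^1$ and are at least $\alpha$. They factor as $\rho|F|^2$, with $F$ a monic minimum-phase polynomial. The distortion and the right side of (3) are continuous under these approximations.

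Feed $Wx+(F-1)n'$ to a dithered uniform quantizer whose error $n'$ has variance $\rho$. The output is $Wx+Fn'$. By Lemma 3(b) and (c) in the Appendix, its entropy rate given the dither is at most
$$\tfrac12\int\ln\frac{|W|^2S+\rho|F|^2}{\rho|F|^2}+\Gamma .$$
Let $\alpha\to0$, and use Lemmas 1 and 3(a). ∎

## X. Proof of Theorem 2

Put $\chi^2=\sum_{j\ge1}\kappa_j^2$ and $\gamma=\sum_{j\ge1}\kappa_jc_j$, so that $\beta=\chi^2-\gamma$. We shall use
$$D\Big(1+\nu+\sum_{j\ge1}|\kappa_j|\Big)\le\varepsilon .$$

### A. The lower bound in (4)

Continue from Section IX-A. Define $\theta\ge0$ by $D=s(1+\theta^2)$, so that $\|m\|\le\theta\sqrt s$. If $\theta^2>\sqrt\varepsilon$ or $\eta>1$, then (14) and $\mathsf I\ge0$ already give the claim for small $\varepsilon$. So assume that $\theta^2\le\sqrt\varepsilon$ and $\eta\le1$.

Fix an integer $J$. In this subsection, $\nu,\kappa_j,\chi,\gamma$ refer to the truncated sequence $c_0,\dots,c_J$. We keep only the times $t\le N-J$ in $\mathsf I$. The boundary effects vanish as $N\to\infty$, because $Eu_t^2\le1$, $\tilde u_t$ is bounded, and only upper bounds on $m$ are used. Expectations below include the time average.

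Put $\lambda=s\nu$ and
$$T_t=-\sqrt s\sum_{k=1}^Jc_kw_{t+k},\qquad q_t=\sqrt s\Big(\nu u_t+\sum_{j=1}^J\kappa_je_{t+j}\Big).$$
The variable $T_t$ is normal with variance $\lambda$ and is independent of $\mathcal F_t$. Since $w=Cx$,
$$\sum_{k=1}^Jc_kw_{t+k}=\nu x_t+\sum_{j=1}^J\kappa_jx_{t+j}+(\text{an }\mathcal F_{t-1}\text{-measurable term}).$$
So $Z_t=T_t+q_t$ is admissible in (16).

Write $q=q'+q''$, where $q'_t=s(\nu\tilde u_t+\sum_j\kappa_j\tilde u_{t+j})$. Lemma 2 and (15) give
$$|q'_t|\le K\varepsilon,\qquad\|q'\|^2\le\lambda^2+s^2\chi^2,\qquad\|q''\|\le K\varepsilon(\eta+\theta). \tag{19}$$

The derivatives of $\Lambda_t$ in $(\zeta,\lambda)$ are multiples of cumulants of bounded variables. Those of order one to four are therefore bounded by absolute constants. Taylor's theorem gives
$$\Lambda_t(\zeta)=\tfrac12M_2(\zeta^2-\lambda)+O(|\zeta|^3+\lambda^{3/2}),$$
$$\Lambda_t'(\zeta)=M_2\zeta+\tfrac12M_3(\zeta^2-\lambda)+O(|\zeta|^3+\lambda^{3/2}),$$
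$$|\Lambda_t''(\zeta)-1|\le K\min(1,\ |M_2-1|+|\zeta|+\lambda).$$
Also, for some $\zeta_t$ between $T_t$ and $Z_t$,
$$\Lambda_t(Z_t)=\Lambda_t(T_t)+\Lambda_t'(T_t)q_t+\tfrac12\Lambda_t''(\zeta_t)q_t^2 .$$

Thus (16) has four terms. We estimate each up to a multiple of
$$\mathsf e=\sqrt\varepsilon\,(\varepsilon^2+\eta^2+\theta^2).$$

*First term.* By (15) and the independence of $T_t$ from $\mathcal F_t$,
$$E\big[\tilde u_tZ_t-\tfrac\lambda2\tilde u_t^2\big]=\frac\lambda2\big(1-\|\tilde u-u/\sqrt s\|^2\big)+\sqrt s\,E\Big[m_t\sum_j\kappa_j\tilde u_{t-j}\Big].$$
The $\tilde u_t$ are orthogonal, so by the Cauchy–Schwarz inequality this is at least $\lambda/2-s\chi\theta-K\mathsf e$.

*Second term.* Gaussian integration gives $Ee^{\Lambda_t(T_t)}=1$. Since $e^a\ge1+a+a^2/2+a^3/6$,
$$-E\Lambda_t(T_t)\ge\tfrac12E\Lambda_t(T_t)^2-K\varepsilon^3\ge\tfrac14\lambda^2EM_2^2-K\varepsilon^{5/2}\ge\tfrac14\lambda^2-K\mathsf e .$$

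*Third term.* The moments $M_2,M_3$ are independent of $T_t$. Hence
$$\|\Lambda_t'(T_t)-T_t\|\le K(\sqrt\varepsilon\,\eta+\varepsilon^{3/2}).$$
By (15), $E[T_tq_t]=-s^2\gamma+O(\varepsilon^{3/2}\theta)$. As $\|q\|\le K\varepsilon$, we get
$$-E[\Lambda_t'(T_t)q_t]\ge s^2\gamma-K\mathsf e .$$

*Fourth term.* By (19) and the bound on $\Lambda_t''$,
$$E[\Lambda_t''(\zeta_t)q_t^2]\le\|q\|^2+K\varepsilon^2E\big(|M_2-1|+|T_t|+|q_t|+\lambda\big)+K\|q''\|^2\le\lambda^2+s^2\chi^2+K\mathsf e .$$

Combining the four estimates gives
$$\mathsf I\ge\frac{s\nu}2-\frac{s^2\nu^2}4+s^2\Big(\gamma-\frac{\chi^2}2\Big)-s\chi\theta-K\mathsf e .$$

Insert this into (14). Outside the logarithm, replacing $s$ by $D$ costs $O(\varepsilon\theta^2)$. For the logarithm,
$$\tfrac12\ln(1/s)\ge\tfrac12\ln(1/D)+\tfrac12(1-\sqrt\varepsilon)\theta^2 .$$
The term $\mathcal E$ absorbs $K\sqrt\varepsilon\,\mathcal E$. The remaining terms in $\theta$ satisfy
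$$\big(\tfrac12-K\sqrt\varepsilon\big)\theta^2-D\chi\theta\ge-\tfrac12D^2\chi^2-K\varepsilon^{5/2}.$$
Hence
$$\mathsf R\ge\tfrac12\ln\frac1D+\Gamma+\frac{\nu D}2-\Big(\frac{\nu^2}4+\chi^2-\gamma+\frac1{50}\Big)D^2-K\varepsilon^{5/2}.$$
Letting $J\to\infty$ proves the lower bound in (4).

### B. Proof of (5)

*Upper bound.* Define
$$A=1-DC,\qquad F=1-D\sum_{j\ge1}\kappa_jz^{-j},\qquad B=CF,\qquad\rho_*=\frac{D(1-D)}{1+D^2\chi^2}.$$
Let $n$ be white Gaussian noise of variance $\rho_*$, independent of $x$. The causal pair
$$y=x-Dw+Fn$$
has mean squared error $D^2+\rho_*(1+D^2\chi^2)=D$. The filter $B$ is monic and outer, so the rate (3) of this pair is
$$R_*=\tfrac12\int\ln\frac{|A|^2+\rho_*|B|^2}{\rho_*}.$$

Uniformly on the unit circle,
$$|A|^2+\rho_*|B|^2=1+D\big(|C-1|^2-1\big)-D^2|C|^2\big(|C|^2-1-\nu\big)+O(\varepsilon^3).$$
Parseval's identity gives
$$\int\big(|C-1|^2-1\big)=\nu-1,\qquad\int|C|^2\big(|C|^2-1-\nu\big)=2\chi^2,$$
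$$\int\big(|C-1|^2-1\big)^2=(\nu-1)^2+2(\chi^2-2\gamma+\nu).$$
Also $-\ln\rho_*=-\ln D+D+D^2(\frac12+\chi^2)+O(\varepsilon^3)$. Therefore
$$R_c^{it}(D)\le R_*=\tfrac12\ln\frac1D+\frac{\nu D}2-\Big(\frac{\nu^2}4+\beta\Big)D^2+O(\varepsilon^3). \tag{20}$$

*Lower bound.* Take any causal pair with mean squared error at most $D$, and put
$$x'_t=x_t+D\sum_{k\ge1}c_kw_{t+k}.$$
Causality gives $E(x'_0-y_0)^2\le D+D^2\nu$. Moreover, $x'=(1+D\Psi)x$ with $\Psi=|C|^2-C$.

Let $S_r$ be the spectral density of the residual of $x$ given $y$, so that $P(y)=\exp\int\ln S_r$. The residual of $x'$ has spectral density $|1+D\Psi|^2S_r$. By Jensen's inequality,
$$P(y)\exp\int\ln|1+D\Psi|^2\le D(1+D\nu).$$
Since $\int\Psi=\nu$ and $\int\Psi^2=\nu^2+2\beta$,
$$\int\ln|1+D\Psi|=D\nu-\tfrac12D^2(\nu^2+2\beta)+O(\varepsilon^3).$$
Lemma 1 now gives a lower bound with the same expansion as (20). This proves (5).

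### C. The upper bound in (4)

*The quantizer.* For $\rho\in[D/2,2D]$, put $g=\rho/10$ and
$$\Phi(a)=a+g(a^3/3-a),\qquad\phi(a)=\Phi(a)+g\rho a .$$
Both maps are increasing bijections of $\mathbb R$.

Given an input $\xi$, apply to $a=\phi^{-1}(\xi)$ a dithered uniform quantizer whose error $U$ has variance $\rho$. Output $\hat\xi=\Phi(a+U)$. The overall error is
$$n=\hat\xi-\xi=U\big(1+g(a^2-1)\big)+ga(U^2-\rho)+gU^3/3 .$$
Hence $E[n|a]=0$. Using $EU^4=9\rho^2/5$, we find
$$\frac{E[n^2|a]}\rho=1+2g(a^2-1)+g^2(a^2-1)^2+\frac65g\rho+O\big(D^3(1+a^2)\big). \tag{21}$$
Since $|a|\le2|\xi|$ and $g|a|^3\le3|\xi|$, we also have $|n|\le K\sqrt D\,(1+|\xi|)$.

*The loop.* Start all filters from rest at time $1$, and let $w'=Cx$ be computed in this way. Then $w'$ is Gaussian and $\|w'_t-w_t\|\to0$. With independent dithers, feed the quantizer with
$$\xi=Aw'+(B-1)n ,$$
and reproduce
$$y=C^{-1}\hat\xi=x-Dw'+Fn .$$
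This code is causal. Each $n_t$ has zero mean given the whole source and the earlier dithers. So the $n_t$ are uncorrelated with each other and with the source.

The absolute sum of the coefficients of $\sqrt D\,B$ is at most $2\sqrt\varepsilon$. By Minkowski's inequality and the bound on $|n|$, the loop has gain at most $K\sqrt\varepsilon<1/2$ in $L^{12}$. Hence the $L^{12}$ norms of $\xi_t$ are bounded, and are at most $K$ for large $t$, uniformly in $\rho$.

It follows that $\xi_t-w_t$ and $a_t-w_t$ have $L^4$ norm $O(\sqrt\varepsilon)$ for large $t$. Therefore
$$E(a_t^2-1)=O(\sqrt\varepsilon),\qquad E(a_t^2-1)^2=2+O(\sqrt\varepsilon).$$

Let $\alpha$ and $\bar\rho$ be the averages of $E(a_t^2-1)$ and $En_t^2$ over a block of large length $N$. By (21),
$$\bar\rho/\rho=1+2g\alpha+2g^2+\tfrac65g\rho+O(\varepsilon^{5/2}).$$
Expanding $\ln\Phi'$ to second order gives
$$\frac1N\sum_tE\ln\Phi'(a_t+U_t)=g(\alpha+\rho)-g^2+O(\varepsilon^{5/2}).$$
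The terms in $\alpha$ cancel in the following difference:
$$\tfrac12\ln\frac{\bar\rho}\rho-\frac1N\sum_tE\ln\Phi'(a_t+U_t)\le2g^2-\frac25g\rho+K\varepsilon^{5/2}=-\frac{\rho^2}{50}+K\varepsilon^{5/2}. \tag{22}$$

The variables $U_t/\sqrt\rho$ are i.i.d., are independent of the source, and have a law that does not depend on $\rho$. So $\bar\rho$ is continuous in $\rho$. We may thus choose $\rho=D(1+O(\varepsilon))$ such that $\bar\rho=\rho_*$. The block distortion is then at most $D+o(1)$ as $N\to\infty$.

*The rate.* Lemma 3(b) and a change of variables give
$$\frac1NH(y^N|V)=\frac1Nh(\hat\xi^N)-\frac1N\sum_tE\ln\Phi'(a_t+U_t)-\tfrac12\ln12\rho .$$
We have $\hat\xi=Aw'+Bn$. So for each monic polynomial $L$, the mean square of $L\hat\xi$ over the block is at most
$$\int|L|^2\big(|A|^2+\rho_*|B|^2\big)+o(1).$$
By Lemma 3(c) and (22),
$$\limsup_N\frac1NH(y^N|V)\le R_*+\Gamma-\frac{D^2}{50}+K\varepsilon^{5/2}.$$
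Lemma 3(a) and (20) complete the proof. ∎

## Appendix

The following facts are standard. Part (b) is the basic property of dithered quantization [14].

**Lemma 3.**

*(a) Let $R^{blk}(D)$ be the infimum of $\frac1NH(y^N|V)$ over all $N$ and all block codes $y_t=f_t(V,x^t)$, $t\le N$, with average distortion at most $D$. Then $R^{blk}$ is continuous on $(0,\infty)$, and $R_c^{op}\le R^{blk}$.*

*(b) Let the $V_t$ be i.i.d. uniform on $[0,\Delta)$ and independent of the source. Let $a_t$ be a square-integrable function of the source and $V^{t-1}$, and let $\hat a_t$ be the point of $V_t+\Delta\mathbb Z$ nearest to $a_t$. Then the errors $\hat a_t-a_t$ are i.i.d. uniform on $[-\Delta/2,\Delta/2]$ and independent of the source. Moreover,*
$$H(\hat a^N|V^N)=h(\hat a^N)-N\ln\Delta .$$

*(c) For a monic causal polynomial $L$ started from rest, and a random vector $\xi^N$ with a density and finite variance,*
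$$h(\xi^N)\le\frac N2\ln\Big(\frac{2\pi e}N\sum_{t\le N}E(L\xi)_t^2\Big).$$
*For every spectral density $S'$, $\inf_L\int|L|^2S'=\exp\int\ln S'$.*

*Proof.* (a) The variable $V$ can choose between two codes, which concatenation brings to a common block length. So $R^{blk}$ is convex. It is finite by (b), and hence continuous.

For a given block code, the pair (rate, distortion) is the mean of the pairs obtained by fixing $V$. It is therefore a convex combination of at most three of them. Use the corresponding deterministic codes on successive blocks, with those weights as frequencies. Stationarity and subadditivity of entropy give the inequality.

(b) Given the source and $V^{t-1}$, the error at time $t$ is uniform. The vector $\hat a^N$ corresponds bijectively to $V^N$ together with its integer indices, and $V^N$ has density $\Delta^{-N}$. This gives the entropy identity.

(c) The map $L$ is triangular with determinant one, so the inequality is the Gaussian maximum-entropy bound. The last statement is Szegő's theorem. ∎
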